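# Scale-sensitive Natarajan Dimensions and the Price of the Number of Categories

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard risk bounds based on the Natarajan dimension, with or without a margin, contain a factor at least logarithmic in the number $Q$ of categories. We ask what the best learning rule has to pay when the categories form a metric space and a prediction close to the true category is accepted. Capacity is measured by margin Ψ-dimensions that oppose two distant balls of categories, at $L$ resolutions, each at least five times finer than the previous one.

For distributions separable with a margin, with $L$ and the target risk fixed, we prove that the worst-case sample complexity over all metrics and all classes of dimension at most $d$ has order exactly $d(\log Q)^{1/L}$. For the 0-1 loss, the upper bound gives $O(d(\log\log Q)^4)$; the exact order in that case is not determined here. The construction behind the lower bound has an infinite version. It yields a compact class of $[0,1]$-valued functions, of DS dimension one, which can be learned from noiseless examples using the axiom of choice, but by no measurable rule.

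**Key-words:** Multi-class discriminant analysis, generalized VC dimensions, minimax sample complexity, misclassification costs, measurability

## 1 Introduction

The Ψ-dimensions [4] measure the capacity of a multi-class model through the dichotomies it induces. Guermeur [9] made them sensitive to a margin. From the margin Natarajan dimension $d$ he derived a guaranteed risk whose complexity term, for $m$ examples and $Q$ categories, has order at most $d\log^2(mQ)$. His later work [10, 11] singles out the optimal dependence on $Q$ as a central open problem.

For empirical risk minimization, a factor $\log Q$ cannot be avoided [6]. Much less is known about the best learning rule. Under the 0-1 loss, learnability is characterized by the DS dimension [7, 5], which also gives the optimal sample complexity [16]. Brukhim et al. [5] proved that the Natarajan dimension does not bound the DS dimension, so some dependence on $Q$ must remain. To our knowledge, the published upper bounds in terms of the Natarajan dimension all retain the logarithm of [15, 13], and no published lower bound matches it for all learning rules.

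In this paper, we solve the scale-sensitive form of the problem. The categories carry a metric, as in ordinal or hierarchical classification, and only errors larger than a tolerance are counted. The dimension should then oppose distant categories only, as Simon's dimension for real-valued functions does [18, 2]. More generally, one can oppose distant balls of categories at $L$ successive resolutions. All these quantities are margin Ψ-dimensions in the sense of [9].

Suppose they are at most $d$ and the data are separable with a margin. For fixed $L$ and fixed target risk, we show that the worst-case sample complexity is

$$\Theta\big(d\,(\log Q)^{1/L}\big).$$

With one resolution, the classical logarithm is therefore necessary for every rule. Each further resolution lowers the exponent, which depends on the number of resolutions and not on their values. The 0-1 loss allows any $L$, so the logarithm can there be replaced by a power of $\log\log Q$.

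Carrying the construction through infinitely many resolutions has a qualitative consequence. For real-valued labels, finite DS dimension does not imply learnability by a measurable rule, even if the class is image admissible Suslin, the regularity condition suggested in [9].

Section 2 sets up the problem. Section 3 turns a bound on the dimension into an inequality between entropies. Section 4 derives the upper bound and a guaranteed risk. Section 5 proves the lower bound and states the main theorem. Section 6 treats measurability, and Section 7 lists what remains open.

## 2 Margin Risk with a Metric on the Categories

### 2.1 The learning problem

Let $\mathcal X$ be the description space and $(\mathcal Y,\rho)$ a metric space of $Q\ge2$ categories, with closed balls $B(a,r)$. Let $\mathcal H$ be a class of functions from $\mathcal X$ into $\mathbb R^{\mathcal Y}$. Following [9], put

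$$\Delta h_k(x)=\tfrac12\Big(h_k(x)-\max_{l\ne k}h_l(x)\Big).$$

A margin $\gamma>0$ is fixed throughout.

**Definition 1 (Risks)** *For a distribution $P$ on $\mathcal X\times\mathcal Y$, the risk with tolerance $r$ of $f:\mathcal X\to\mathcal Y$ is $R^{(r)}(f)=P\{\rho(f(x),y)>r\}$. The empirical margin risk $R_{\gamma,m}(h)$ is the fraction of the $m$ training examples with $\Delta h_y(x)<\gamma$. The distribution is separable if some $h\in\mathcal H$ satisfies $\Delta h_y(x)\ge\gamma$ almost surely.*

A learning rule may be randomized, and its output need not come from $\mathcal H$. For $\mathbf x\in\mathcal X^n$, let $W(\mathbf x)$ be the set of $\mathbf y\in\mathcal Y^n$ for which some $h\in\mathcal H$ has $\Delta h_{y_i}(x_i)\ge\gamma$ for all $i$. We assume that the finitely valued maps $\mathbf x\mapsto W(\mathbf x)$ are universally measurable.

### 2.2 Natarajan dimensions at several resolutions

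**Definition 2 (Margin Ψ-dimension [9])** *Let $\Psi$ be a family of maps from $\mathcal Y$ into $\{-1,1,*\}$. Distinct points $x_1,\dots,x_n$ are $\gamma$-$\Psi$-shattered if there are $\psi_i\in\Psi$ and biases $c_i\in\mathbb R$ with the following property. For every $\sigma\in\{-1,1\}^n$, some $h\in\mathcal H$ and some categories $k_i$ satisfy*

$$\psi_i(k_i)=\sigma_i,\qquad \Delta h_{k_i}(x_i)-\sigma_ic_i\ge\gamma\qquad(1\le i\le n).$$

*The supremum of such $n$ is $\Psi\text{-dim}(\Delta\mathcal H,\gamma)$.*

**Definition 3 (Resolutions)** *A system of $L\ge1$ resolutions is a sequence $\mathbf r$ of radii $r_0>r_1>\dots>r_L\ge0$ with $r_{t-1}\ge5r_t$. For $1\le t\le L$, the family $\Psi_t$ has one map for each pair $(a,b)$ with $\rho(a,b)>r_{t-1}-r_t$. This map equals $1$ on $B(a,r_t)$, $-1$ on $B(b,r_t)$, and $*$ elsewhere. We set*

$$N_{\mathbf r}(\mathcal H,\gamma)=\max_{1\le t\le L}\Psi_t\text{-dim}(\Delta\mathcal H,\gamma).$$

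If $L=1$ and $r_1=0$, this is the margin Natarajan dimension restricted to pairs of categories more than $r_0$ apart. If $\rho$ is the 0-1 metric and $r_0<1$, it is the margin Natarajan dimension of [9], whatever $L$ is.

**Definition 4 (Sample complexity)** *The sample complexity at risk $\epsilon$ is the least $m$ for which some rule, trained on $m$ independent examples, has $\mathbb E R^{(r_0)}\le\epsilon$ for every separable distribution.*

## 3 Relating Entropy and the Natarajan Dimension

Nearby categories may be combined freely, so $N_{\mathbf r}$ does not control the number of labelings of a sample. We will count labelings only among randomly drawn, mutually distant candidates.

### 3.1 Definitions

Fix $\theta\ge0$. Two elements of $\mathcal Y\cup\{*\}$ are *far* if both are categories and their distance exceeds $\theta$.

A set of vectors has a *cube of dimension $k$* if its projection on some $k$ coordinates contains a product of $k$ two-element sets. The cube is *far* if each of these pairs is far.

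The *total correlation* of a finitely valued random vector $Z=(Z_1,\dots,Z_q)$ is $I(Z)=\sum_iH(Z_i)-H(Z)$, where $H$ is the entropy in nats. It equals the Kullback–Leibler divergence from the law of $Z$ to the product of its marginals.

### 3.2 Lemmas

**Lemma 1 (Natarajan's lemma, in the form of [13])** *A subset of $\{1,\dots,M\}^n$ with no cube of dimension $d+1$ has at most $\sum_{i\le d}\binom ni\binom M2^i$ elements.*

For every $z\ge1$, the binomial theorem bounds this sum by

$$z^d\Big(1+\tbinom M2/z\Big)^n.\tag{1}$$

The next lemma shows that, in the absence of far cubes, weakly correlated coordinates can be guessed from their marginal laws.

**Lemma 2** *Let $Z$ be a random vector in $(\mathcal Y\cup\{*\})^q$ whose support has no far cube of dimension $d+1$. Let $Z_i^1,Z_i^2,\dots$ be copies of $Z_i$, all independent of one another and of $Z$.*

1. *Let $p$ be the average over $i$ of the probability that $Z_i$ and $Z_i^1$ are far. Then*
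$$p\ln\tfrac32\le\frac{I(Z)+d\ln3}{q}.$$
2. *Let $M\ge2$. Let $p$ be the average over $i$ of the probability that $Z_i\ne*$ and that no category among $Z_i^1,\dots,Z_i^{M-1}$ lies within $\theta$ of $Z_i$. Then*
$$p\le\frac{2I(Z)}{q\ln M}+\frac{4d}{q}+\frac{3}{\sqrt M\ln M}.$$

**Proof** Take $M=2$ for the first assertion. We define two laws for a $q\times M$ array $C$ and indices $J_1,\dots,J_q$.

Under $\mathbb P_0$, all these variables are independent, $J_i$ is uniform on $\{1,\dots,M\}$, and $C_{ij}$ has the law of $Z_i$. The law $\mathbb P_1$ differs only in that, given $J$, the selected vector $(C_{iJ_i})_i$ has the law of $Z$. The divergence from $\mathbb P_1$ to $\mathbb P_0$ is $I(Z)$.

We mark entries by a rule that depends on $C$ alone. For the first assertion, both entries of a row are marked if they are far, and neither is marked otherwise. For the second, an entry is marked if it is a category and no other entry of its row is a category within $\theta$ of it. In both cases, the marked entries of a row are pairwise far.

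Let $m_i$ be the number of marked entries in row $i$. Let $A$ be the set of rows whose selected entry is marked, so that $\mathbb E_1|A|=pq$. Let $\mathcal E$ be the event that $(C_{iJ_i})_{i\in A}$ extends to a vector in the support of $Z$. Since $\mathbb P_1(\mathcal E)=1$, Jensen's inequality gives, for any $\lambda>0$,

$$pq\ln\lambda\le I(Z)+\ln\mathbb E_0\big[\lambda^{|A|}\mathbb 1_{\mathcal E}\big].\tag{2}$$

Fix $C$ and a set $A_0$ of rows. Consider the choices of one marked index in each row of $A_0$ whose entries extend to a vector in the support of $Z$. A cube among these choices would give a far cube in that support. Their number is therefore at most (1) with $n=|A_0|$, and it is zero if some row of $A_0$ has no mark. Summing over $A_0$,

$$\mathbb E_0\big[\lambda^{|A|}\mathbb 1_{\mathcal E}\mid C\big]\le z^d\prod_{i=1}^q\left(1-\frac{m_i}M+\mathbb 1_{\{m_i>0\}}\frac{\lambda}{M}\Big(1+\tbinom M2/z\Big)\right).$$

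For the first assertion, take $z=3$ and $\lambda=3/2$. As $m_i\in\{0,2\}$, each factor equals $1$. For the second, take $z=M^2$ and $\lambda=\sqrt M$. Each factor is then at most $1+3/(2\sqrt M)$. Substitution in (2) proves both assertions. ∎

## 4 Upper Bound on the Sample Complexity

**Theorem 1** *Suppose that $N_{\mathbf r}(\mathcal H,\gamma)\le d$ for an integer $d\ge1$, and that $K$ balls of radius $r_L$ cover $\mathcal Y$. For $0<\epsilon<1$, put*

$$G=\Big\lceil\max\big\{(\log_2K)^{1/L},\ 2\log_2(18L/\epsilon)\big\}\Big\rceil.$$

*The sample complexity at risk $\epsilon$ is at most $540\,d\,G\,L^3/\epsilon^2$.*

One can always take $K=Q$. The rule constructed below keeps a list of balls for each point and moves from fine resolutions to coarse ones. Each stage divides the logarithm of the list size by $G$.

Lists are used as an intermediate object in [5]. The device of revealing random coordinates to reduce correlations comes from [14, 17].

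### 4.1 Reduction to a finite game

Set

$$\beta=\frac{\epsilon}{6L},\qquad q=\lceil4d/\beta\rceil,\qquad T=\lceil2G/\beta\rceil,\qquad m=LTq,\qquad n=m+1.$$

Then $m\le15LGd/\beta^2=540\,dGL^3/\epsilon^2$.

Fix $\mathbf x\in\mathcal X^n$ such that $W=W(\mathbf x)$ is not empty. Consider the following game. An adversary chooses $\mathbf y\in W$. A position $i$ is drawn uniformly, and the predictor sees all labels except $y_i$. The predictor loses if its answer is more than $r_0$ away from $y_i$.

It suffices to show that the value of this game is at most $\epsilon$. Indeed, given a sample and a test point, a rule can shuffle the $n$ descriptions uniformly and play an optimal strategy for the resulting set $W$. The shuffled examples are independent and identically distributed, and the test position is uniform and independent of them. The expected risk is then at most $\epsilon$. This is the leave-one-out argument of [12]. The strategy depends on the descriptions only through $W$, so the rule is universally measurable.

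The game is finite. By the minimax theorem, we may assume that $\mathbf y$ is drawn from a known distribution on $W$.

The predictor arranges the visible positions in a uniformly random order $\pi_1,\dots,\pi_m$, and we write $\pi_n$ for the hidden position. Thus $\pi$ is a uniform permutation independent of $\mathbf y$.

### 4.2 One stage of the predictor

The stages are numbered $t=L,L-1,\dots,1$. At the start of stage $t$, the predictor has used the positions $\pi_1,\dots,\pi_s$, where $s\le(L-t)Tq$ is deterministic. Its *history* $\mathcal G$ consists of these positions, some functions of their labels, and its own random draws. Given $\mathcal G$, the order of the remaining positions is uniform and independent of $\mathbf y$.

The history determines, for each position $i$, a map $\phi_{t,i}:\mathcal Y\to\mathcal Y\cup\{*\}$ such that

$$\phi_{t,i}\text{ takes at most }2^{G^t}\text{ values},\qquad \rho(y,\phi_{t,i}(y))\le r_t\ \text{ whenever }\phi_{t,i}(y)\ne*.\tag{3}$$

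Initially, $\phi_{L,i}$ sends each category to the center of a covering ball containing it. Write

$$Z_i=\phi_{t,i}(y_i),\qquad e_t=\mathbb P(Z_{\pi_n}=*),\qquad \theta=r_{t-1}-r_t.$$

In particular, $e_L=0$.

**Lemma 3** *Given $\mathcal G$, the support of $(Z_1,\dots,Z_n)$ has no far cube of dimension $d+1$.*

**Proof** Suppose there is one, with pairs $(a_i,b_i)$. For each way of choosing $B(a_i,r_t)$ or $B(b_i,r_t)$ at these positions, (3) provides $\mathbf y\in W$ whose labels lie in the chosen balls.

The descriptions at these positions are distinct. Indeed, $x_i=x_j$ forces $y_i=y_j$ on $W$. The ball $B(a_i,r_t)$ would then meet both $B(a_j,r_t)$ and $B(b_j,r_t)$, giving $\rho(a_j,b_j)\le4r_t\le\theta$.

Hence $d+1$ points are $\gamma$-$\Psi_t$-shattered with zero biases, a contradiction. ∎

Let $V_j=(\pi_{s+j},Z_{\pi_{s+j}})$, and define

$$\eta_j=H\big(Z_{\pi_{s+j+1}}\mid\mathcal G,V_1,\dots,V_j,\pi_{s+j+1}\big),\qquad0\le j\le Tq.$$

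Given $\mathcal G$, the $V_j$ are exchangeable. Conditioning reduces entropy, so $\eta_j$ is nonincreasing. By (3), $0\le\eta_j\le G^t\ln2$. There is therefore an index $b\in\{0,\dots,T-1\}$, determined by the prior, such that

$$\eta_{bq}-\eta_{(b+1)q}\le G^t\ln2/T.$$

The predictor adds $V_1,\dots,V_{bq}$ to its history, obtaining $\mathcal G'$. For each $i$ it computes the conditional law $\nu_i$ of $Z_i$ given $\mathcal G'$.

For the analysis, condition on $\mathcal G'$ and on the next $q$ positions, and consider the vector of the $Z_i$ at those positions. Its marginals are the $\nu_i$, because the order of unused positions carries no information on $\mathbf y$. By the chain rule, its total correlation $I$ satisfies

$$\mathbb EI=q\eta_{bq}-\sum_{j=bq}^{bq+q-1}\eta_j\le\frac{q\,G^t\ln2}{T}.\tag{4}$$

By Lemma 3, we may apply Lemma 2 to this vector and take expectations. By exchangeability, the resulting average probability $p$ is also the probability of the corresponding event at the hidden position.

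### 4.3 Passing to the next resolution

Suppose that $t\ge2$, and put $M=2^{G^{t-1}}$. For each $i$, the predictor draws a list of $M-1$ independent values from $\nu_i$ and adds it to the history.

Define $\phi_{t-1,i}(y)$ as the first category of this list within $\theta$ of $\phi_{t,i}(y)$. Set it to $*$ if there is none, or if $\phi_{t,i}(y)=*$. The triangle inequality gives (3) for $t-1$.

We have $\sqrt M\ge2^{G/2}\ge3/\beta$ and $\ln M\ge1$. The second assertion of Lemma 2 and (4) yield

$$e_{t-1}-e_t\le\frac{2G}{T}+\frac{4d}{q}+\frac{3}{\sqrt M\ln M}\le3\beta.$$

Consequently, $e_1\le3\beta(L-1)$.

At stage $t=1$, the predictor answers with a single draw $Z'$ from $\nu_{\pi_n}$, or arbitrarily if $Z'=*$. The answer is within $r_0$ of the hidden label unless $Z_{\pi_n}=*$, or $Z'=*$, or these two values are far.

Each of the first two events has probability $e_1$. By (4) and the first assertion of Lemma 2, the third has probability at most

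$$\frac{1}{\ln(3/2)}\Big(\frac{G\ln2}{T}+\frac{d\ln3}{q}\Big)\le2\beta.$$

The probability of losing is at most $6\beta(L-1)+2\beta\le\epsilon$. This proves Theorem 1. ∎

### 4.4 Guaranteed risk

The compression argument of [8] extends the result to arbitrary distributions, at the cost of logarithms in $m$ and a doubled tolerance.

**Theorem 2** *Under the hypotheses of Theorem 1, let $m_0$ be its bound for $\epsilon=1/4$. Put $k=m_0(\lfloor8\ln m\rfloor+1)$ and suppose that $m\ge2k$. There is a rule whose output $f$ satisfies, for every distribution, with probability at least $1-\delta$,*

$$R^{(2r_0)}(f)\le\min_{h\in\mathcal H}R_{\gamma,m}(h)+\sqrt{\frac{k\ln m+\ln(1/\delta)}{m}}+\frac km.$$

*For separable distributions, $R^{(2r_0)}(f)\le2(k\ln m+\ln(1/\delta))/m$ with the same confidence.*

**Proof** Let $S$ consist of the examples on which a minimizer of $R_{\gamma,m}$ has margin at least $\gamma$. If $S$ is empty, the first bound is trivial.

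Otherwise, every distribution on $S$ is separable. By Theorem 1 and the minimax theorem, there is a distribution on $S^{m_0}$ such that the rule trained on a draw from it errs at each example of $S$ with probability at most $1/4$.

Draw $\lfloor8\ln m\rfloor+1$ such training sequences and average the laws of the resulting predictions. By Hoeffding's inequality and a union bound, the sequences can be chosen so that this average gives mass greater than $1/2$ to $B(y,r_0)$, for every $(x,y)\in S$.

Let $f(x)$ be the first category whose ball of radius $r_0$ has mass greater than $1/2$, or a fixed category if there is none. Two such balls intersect, so $\rho(f(x),y)\le2r_0$ on $S$.

The function $f$ is determined by a sequence of $k$ training examples. For each of the $m^k$ index sequences, at least $m-k\ge m/2$ examples remain, independent of the function it determines. For the selected sequence, the error frequency on these examples is at most $\min_hR_{\gamma,m}(h)+k/m$. Hoeffding's inequality and a union bound give the first assertion.

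For the second, a function of risk greater than $u$ makes no error on the remaining examples with probability at most $e^{-um/2}$. The same union bound applies. ∎

## 5 Lower Bound and Main Theorem

**Theorem 3** *Let $Q\ge2$ and $d\ge1$, let $\mathbf r$ be any system of $L$ resolutions, and put $n=\lfloor(\log_2Q)^{1/L}\rfloor$. There are an ultrametric on $Q$ categories and a finite class $\mathcal H$ such that:*

1. *$N_{\mathbf r}(\mathcal H,\gamma')\le d$ for every $\gamma'\in(0,\gamma]$;*
2. *for $0<\epsilon\le1/4$, any rule with $\mathbb ER^{(2r_0)}\le\epsilon$ on all separable distributions needs at least $dn/(8\epsilon)$ examples.*

Low-order digits can destroy shattering by identifying the target function (see [3]), but they then make learning trivial. In our construction they destroy shattering while revealing nothing about the leading digit of an unseen label.

### 5.1 Construction

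The categories are the binary words of length $n^L$. For $0\le t\le L$, write $u^{(t)}$ for the prefix of $u$ of length $n^t$. For distinct words, set

$$\rho(u,v)=\begin{cases}5r_0&\text{if }u^{(0)}\ne v^{(0)},\\ r_{t-1}-r_t&\text{if }u^{(t-1)}=v^{(t-1)}\text{ and }u^{(t)}\ne v^{(t)}.\end{cases}$$

These values strictly decrease with $t$, so $\rho$ is an ultrametric. To reach exactly $Q$ categories, add unused ones at distance $5r_0$ from all others.

For $1\le t\le L$, two facts follow from $r_{t-1}-r_t>r_t$:

- $B(u,r_t)$ is the set of words with prefix $u^{(t)}$;
- $\rho(u,v)>r_{t-1}-r_t$ if and only if $u^{(t-1)}\ne v^{(t-1)}$.

Identify the words of length $n^{t-1}$ with the elements of the field of order $2^{n^{t-1}}$. In a tuple $(u_1,\dots,u_n)$ of words, split $u_i^{(t)}$ into $u_i^{(t-1)}$ and $n-1$ further blocks of the same length. Denote these blocks by $\alpha_{ij}^t$, $j\ne i$.

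Let $U$ be the set of tuples satisfying

$$\alpha_{ij}^t+\alpha_{ji}^t=u_i^{(t-1)}u_j^{(t-1)}\qquad(i<j,\ 1\le t\le L).\tag{5}$$

Each equation is the incidence relation between points and non-vertical lines in an affine plane. The zero tuple belongs to $U$.

The domain consists of $d$ groups of $n$ points and one additional point. A labeling $f$ assigns an arbitrary element of $U$ to each group, and a fixed category to the additional point. For each such $f$, the class $\mathcal H$ contains the function $h_k(x)=2\gamma\,\mathbb 1_{\{k=f(x)\}}$.

### 5.2 Proof of Theorem 3

**The dimension.** We have $\Delta h_k(x)=\gamma$ if $k=f(x)$, and $\Delta h_k(x)=-\gamma$ otherwise. At a point shattered with margin $\gamma'$, both signs occur, so the bias satisfies $|c_i|\le\gamma-\gamma'$. The thresholds $\gamma'\pm c_i$ then exceed $-\gamma$. The category $k_i$ in Definition 2 must therefore be $f(x_i)$.

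Suppose that two points $i,j$ of the same group are shattered for $\Psi_t$. The two balls at $i$ specify two values of $u_i^{(t)}$, whose prefixes $a,a'$ of length $n^{t-1}$ differ. Likewise, the balls at $j$ specify two values of $u_j^{(t)}$, with distinct prefixes $b,b'$.

All four combinations occur in $U$. Add the four corresponding equations (5). Each term on the left appears twice, and the field has characteristic two. Hence

$$0=(a+a')(b+b'),$$

which is impossible. A shattered set thus has at most one point in each group, and it omits the additional point. This proves the first assertion.

**The risk.** Fix an element of $U$ and an index $i$. Keep all the words $u_j$, $j\ne i$, and choose the first bit of $u_i$ freely. For $t=1,\dots,L$ in turn, (5) determines exactly one value for each block $\alpha_{ij}^t$. Equations that do not involve $i$ are unaffected.

Thus exactly two elements of $U$ have the given words outside $i$, and their $i$-th words are at distance $5r_0$. No prediction is within $2r_0$ of both. If the target is uniform on $U^d$, any rule errs with probability at least $1/2$ at a point of a group that is absent from the sample.

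Give mass $4\epsilon/(dn)$ to each point of the groups, and the remaining mass to the additional point. The expected risk, averaged over the target, is at least

$$2\epsilon\Big(1-\frac{4\epsilon m}{dn}\Big).$$

This exceeds $\epsilon$ when $m<dn/(8\epsilon)$. ∎

### 5.3 Main theorem and discussion

Theorems 1 and 3 combine as follows.

**Theorem 4** *Fix a system $\mathbf r$ of $L$ resolutions, integers $Q\ge2$ and $d\ge1$, and $0<\epsilon\le1/4$. Let $m^*$ be the largest sample complexity at risk $\epsilon$, for separable distributions, over all metrics on $Q$ categories and all classes with $N_{\mathbf r}(\mathcal H,\gamma)\le d$. Then*

$$\frac{d\,(\log_2Q)^{1/L}}{16\,\epsilon}\ \le\ m^*\ \le\ \frac{540\,d\,L^3}{\epsilon^2}\Big\lceil\max\big\{(\log_2Q)^{1/L},\,2\log_2(18L/\epsilon)\big\}\Big\rceil.$$

*In particular, $m^*=\Theta(d(\log Q)^{1/L})$ for fixed $L$ and $\epsilon$.*

At tolerance $2r_0$ and for fixed $L$, Theorems 2 and 3 also match in their dependence on $1/\epsilon$, up to logarithms of the sample size. We note three special cases, all at fixed $\epsilon\le1/4$.

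*Ordered categories.* Let $\mathcal Y=\{1,\dots,Q\}$ have its usual distance, with $Q\ge16$, $L=1$, $r_0=Q/8$ and $r_1=0$. Use the class above with $n=\lfloor\log_2Q\rfloor-2$. Assign the words starting with $0$ to the smallest integers, and those starting with $1$ to the largest. Words more than $r_0$ apart have different first bits, and words with different first bits are more than $4r_0$ apart. The proof of Theorem 3 applies unchanged. The worst-case order is therefore $d\log Q$ already on the line.

*Vector-valued outputs.* Fix $\mathbf r$ with $r_0\le1/5$ and $r_L>0$, and let $\mathcal Y$ range over the finite subsets of $[0,1]^p$ with the supremum norm. Theorem 1 applies with $K\le\lceil1/r_L\rceil^p$. The words of Section 5.1, with $n=\lfloor p^{1/L}\rfloor$, embed isometrically when each bit is multiplied by the distance attached to its level. The worst-case order is $d\,p^{1/L}$.

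*The 0-1 loss.* Here $N_{\mathbf r}$ is the dimension studied in [9], for every $L$. For $Q\ge16$, taking $L=\lceil\log_2\log_2Q\rceil$ in Theorem 1 gives the bound $O(d(\log\log Q)^4)$. Theorem 2, with $r_0<1/2$, turns it into a guaranteed risk for the usual probability of error. Unlike the bound of [9], it concerns a particular rule and is not uniform over $\mathcal H$. By [6], a uniform bound with this dependence on $Q$ is impossible.

## 6 Infinitely Many Resolutions and Measurability

We now consider real-valued labels given without noise by a target function. A rule is *measurable* if, for fixed descriptions and test point, its prediction is a universally measurable function of the observed labels and of its random seed.

Recall that the DS dimension [7, 5] is the supremum of the integers $k$ such that some projection of the class on $k$ points contains a *pseudo-cube*. This is a finite nonempty set in which every vector has, for each coordinate, a neighbor differing from it in that coordinate only.

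**Theorem 5** *There is a class $\mathcal F\subset[0,1]^{\mathbb N}$, compact in the product topology and of DS dimension one, such that:*

1. *some rule, obtained with the axiom of choice, has expected 0-1 risk at most $1/(m+1)$ for every target in $\mathcal F$ and every distribution on $\mathbb N$;*
2. *for every measurable rule and every $m\ge1$, there are a target $f\in\mathcal F$ and a distribution on $\mathbb N$ for which the prediction is at distance at least $1/6$ from $f(x)$ with probability at least $1/4$.*

The risk in the first assertion is well defined, since for a fixed target it is a countable sum.

### 6.1 Construction

Identify an infinite binary word $u$ with the real number $\sum_{p\ge1}2u(p)3^{-p}$. Words with different first bits are at distance at least $1/3$.

A *test* is a quadruple $(i,j,a,b)$, where $i<j$ are integers and $a,b$ are finite words of the same positive length. Assign to each test its own position $p$, larger than this length. Let $\mathcal F$ be the set of sequences $(u_i)_{i\in\mathbb N}$ of infinite words that satisfy, for every test and its position,

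$$u_i(p)+u_j(p)=\mathbb 1_{\{u_i\text{ starts with }a,\ u_j\text{ starts with }b\}}\pmod2.\tag{6}$$

Each condition involves finitely many bits, so $\mathcal F$ is compact.

**Lemma 4** *For $i\ne j$, the bipartite graph whose edges are the pairs $(u_i,u_j)$ occurring in $\mathcal F$ is a forest.*

**Proof** Suppose that $i<j$ and that the graph has a cycle. Choose a prefix length that distinguishes the vertices of the cycle on each side. Let $a,b$ be the prefixes of the endpoints of one of its edges. Sum the equation of the test $(i,j,a,b)$ over all edges of the cycle. Each vertex contributes twice on the left, whereas exactly one edge contributes on the right. This gives $0=1$. ∎

A pseudo-cube on at least two points would project to a finite bipartite graph of minimum degree at least two, which has a cycle. The DS dimension is therefore at most one. It equals one because the first bits are unconstrained.

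### 6.2 Proof of Theorem 5

**A rule obtained by choice.** Fix a finite set $S\subset\mathbb N$. Call the elements $w$ of $\mathcal F|_S$ *patterns*, and the pairs $(i,w|_{S\setminus\{i\}})$ *queries*. Join each pattern to its $|S|$ queries. We claim that this graph is a forest.

A cycle would give a closed sequence of patterns in which each step changes exactly one coordinate, and consecutive steps change different coordinates. Take a shortest segment $w^1,\dots,w^k$ of this sequence along which some coordinate $i$ is not constant but has the same value $u$ at both ends.

By minimality, $u$ does not occur at coordinate $i$ in the interior of the segment. The first and last steps therefore change $i$, and the second step changes some $j\ne i$. Coordinate $j$ is not constant on the shorter segment $w^2,\dots,w^{k-1}$, so minimality gives $w_j^2\ne w_j^{k-1}$.

In the graph of Lemma 4, these two values are both adjacent to $u$. The interior of the segment also connects them while avoiding $u$. This contradicts Lemma 4 and proves the claim.

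Choose a pattern as the root of each tree. Answer each query with the missing label of its parent. A pattern is the parent of all its queries except possibly one.

Given a sample and a test point, the rule repeats the label if the test point has been seen. Otherwise it answers the query associated with the set $S$ of all the descriptions, including the test point. Among any $m+1$ examples, at most one is mispredicted when left out. Exchangeability gives the first assertion.

**Measurable rules.** Define a Borel probability $\mu$ on $\mathcal F$ by drawing the columns $(u_i(p))_{i\in\mathbb N}$ for $p=1,2,\dots$ in turn. Each column consists of independent fair bits, conditioned on (6) if $p$ is the position of a test. The right-hand side of (6) depends only on earlier columns.

Define $\sigma_i:\mathcal F\to\mathcal F$ by flipping $u_i(1)$ and then, for increasing $p$, correcting $u_i(p)$ whenever a test involving $i$ requires it. The other words are unchanged. Given the earlier columns, this operation translates the solution set for column $p$ onto the solution set of the transformed equation. By induction on $p$, the map $\sigma_i$ preserves $\mu$.

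Draw the target $f$ from $\mu$, and the descriptions uniformly from $2m$ fixed points. With probability at least $1/2$, the test point $i$ is absent from the sample. In that case, $f$ and $\sigma_if$ produce the same sample, while their values at $i$ differ by at least $1/3$. Any prediction is at distance at least $1/6$ from one of these values.

Since the rule is measurable, we may integrate with respect to $\mu$. By invariance, an error of at least $1/6$ has probability at least $1/4$ on average over the target, and hence for some target. ∎

### 6.3 Discussion

The class $\mathcal F$ is compact and metrizable, and evaluation is continuous, so it is image admissible Suslin. Theorem 5 does not contradict the characterization of [5] or the compactness theorem of [1], which place no measurability requirement on the rule. It shows that this requirement cannot be added when the labels are real numbers. The same caveat applies to the characterization of noiseless regression by orientations of one-inclusion graphs [2].

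The underlying obstruction is known in descriptive combinatorics: a forest carrying an invariant measure need not have a measurable orientation of small out-degree [19]. Equations (6) realize this obstruction within a single class of functions, for every sample size.

## 7 Conclusions and Future Work

For separable problems and a fixed number $L$ of resolutions, the worst-case price of the number of categories, relative to the scale-sensitive Natarajan dimension, is $(\log Q)^{1/L}$. The same construction, continued indefinitely, separates learnability from learnability by measurable rules.

Three questions remain open. First, our bounds differ by a factor polynomial in $L$, and Theorem 3 does not apply to the 0-1 metric. The exact order for that metric is unbounded in $Q$ by [5] and at most $d(\log\log Q)^4$, but we have not determined it. Second, the rule of Section 4 comes from a minimax argument, and we give no efficient implementation. Third, Theorem 5 leaves open which capacity measure characterizes measurable learnability for real-valued labels.

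## References

[1] J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng. Transductive learning is compact. In *NeurIPS*, 2024.

[2] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. In *NeurIPS*, 2023.

[3] P.L. Bartlett, P.M. Long, and R.C. Williamson. Fat-shattering and the learnability of real-valued functions. *Journal of Computer and System Sciences*, 52(3):434–452, 1996.

[4] S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P.M. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences*, 50:74–86, 1995.

[5] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[6] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16:2377–2404, 2015.

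[7] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[8] O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. In *NIPS*, 2016.

[9] Y. Guermeur. Large margin multi-category discriminant models and scale-sensitive Ψ-dimensions. Research Report 5314, version 2, INRIA, 2006.

[10] Y. Guermeur. $L_p$-norm Sauer–Shelah lemma for margin multi-category classifiers. arXiv:1609.07953, 2016.

[11] Y. Guermeur. Combinatorial and structural results for γ-Ψ-dimensions. arXiv:1809.07310, revised 2020.

[12] D. Haussler, N. Littlestone, and M.K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[13] D. Haussler and P.M. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71:219–240, 1995.

[14] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

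[15] B.K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.

[16] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[18] H.U. Simon. Bounds on the number of examples needed for learning functions. *SIAM Journal on Computing*, 26(3):751–763, 1997.

[19] R. Thornton. Orienting Borel graphs. *Proceedings of the American Mathematical Society*, 150, 2022.
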